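# A Short Proof of Formation Convergence via Distributed Global Orientation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof that the control law of Lee and Ahn drives agents with misaligned frames exponentially to a rotated and translated copy of the desired formation, from all initial positions. We assume a fixed directed graph with a rooted-out branch, and initial auxiliary variables that are linearly independent modulo the column space of the Laplacian. The second assumption holds for almost all initial values, and it holds exactly when the formula of Lee and Ahn for the limiting rotation is defined. It corrects their weaker printed hypothesis, under which a two-agent example diverges. The proof applies one lemma twice, and the lemma follows from the sign of one derivative at one instant. No eigenvalue, Jordan form, matrix exponential or quoted consensus theorem is used.

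## I. Introduction

Agents that agree on the directions of the coordinate axes can reach a prescribed formation by running a consensus protocol on their position errors [1]. When their frames are misaligned, the misalignment has to be removed or estimated.

Oh and Ahn [2] aligned the frames by consensus on angles, which restricts the initial orientations. Such restrictions can be avoided by running consensus on auxiliary variables in a vector space, as in [3]. Lee and Ahn applied this idea to formation control in the plane [4] and then in 3-dimensional space [5]. Their main result [5, Theorem 4.1] asserts exponential convergence to the desired formation. Its proof quotes two theorems on the Laplacian spectrum and on consensus, and finds the limit of the auxiliary variables from a Jordan form. It then treats the positions by variation of constants and a halving of the time interval. Related estimators are studied in [6], which quotes consensus convergence, and in [7], which again uses the spectrum and the Jordan form.

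The consensus property behind these results has other proofs. A strict Lyapunov function can be obtained from a matrix equation [8]. The eigenvalue-free arguments of Moreau [9] and of Shi and Johansson [10] use the difference between the largest and smallest states. This difference need not decrease at every instant, so estimates are carried through the graph over successive time intervals. Those arguments also cover time-varying graphs, which are not needed here.

In this paper, we prove the theorem of Lee and Ahn from first principles. There are three differences from the earlier treatment. First, we allow each pair of agents its own tolerance, determined by their distances from the root. No pair can be the first to reach its tolerance, and this gives exponential consensus with no iteration. Second, the same inequality absorbs a decaying input, so one lemma handles both the orientations and the positions. A one-line integral identity replaces the Jordan form. Third, we correct the hypothesis on the initial auxiliary variables. The theorem is false as printed in [5], and we prove it for every initial value at which the formula of [5] for the limiting rotation is defined.

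The laws, the changes of variables and the equivariance of the Gram–Schmidt process are taken from [5]. Full-rank conditions on the limit of the auxiliary variables already appear in [6, Lemma 4] and [7, Corollary 1]. The conclusion of our lemma is standard. Its proof adapts the two-point maximum principle for parabolic equations [11], [12], which is the analytic counterpart of Doeblin's coupling; see [13] for comparison arguments on pairs of vertices. The geometric weights are modeled on Hopf's exponential barrier. Our contribution is the particular barrier, the resulting short proof and the counterexample. Our remarks on the printed hypothesis concern [5] only, since we have not examined the later journal paper [14].

Section II proves the lemma and states the problem. Section III applies the lemma to orientation estimation, and Section IV applies it to formation control, which completes the main proof. Section V deduces the localization result. Section VI discusses the hypothesis, and Section VII concludes the paper.

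## II. Preliminaries

We consider $N\ge2$ agents in $\mathbb R^n$. The main theorem of [5] concerns $n=3$, but the proof is the same for every $n\ge 2$. A bold letter denotes a stacked vector $\mathbf x=(x_1,\dots,x_N)$. The symbol $O(\cdot)$ refers to $t\to\infty$, with a constant that may depend on the trajectory.

### A. Consensus Property

Let $\mathcal G$ be a fixed directed graph on $\mathcal V=\{1,\dots,N\}$, and let $\mathcal N_i$ be the set of agents from which $i$ receives information. The graph has a *rooted-out branch* if information from some agent $r$ reaches every agent along a directed path. Let $d_i$ be the length of a shortest such path to $i$. Then $d_r=0$, and each $i\ne r$ has a neighbor $k\in\mathcal N_i$ with $d_k=d_i-1$.

**Lemma 2.1.** *Suppose that $\mathcal G$ has a rooted-out branch, and let $a_{ik}>0$ for $k\in\mathcal N_i$. There is $\lambda_0>0$, depending only on the weighted graph, with the following property. If $0<\lambda\le\lambda_0$ and continuously differentiable vectors or matrices $x_i$ satisfy*

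$$\dot x_i=\sum_{k\in\mathcal N_i}a_{ik}(x_k-x_i)+w_i,\qquad w_i=O(\mathrm e^{-\lambda t}),\tag{1}$$

*on an interval $[t_1,\infty)$, then there is a common constant $\bar x$ such that $x_i=\bar x+O(\mathrm e^{-\lambda t})$ for all $i$.*

*Proof.* Working entry by entry, we may take the $x_i$ to be scalars. For $\theta\in(0,1)$, put

$$g_i:=\theta^{d_i},\qquad \gamma_i:=\sum_{k\in\mathcal N_i}a_{ik}\Big(\frac{g_k}{g_i}-1\Big).$$

Each term of $\gamma_i$ is at least $-a_{ik}$, and for $i\neq r$ one term equals $a_{ik}(1/\theta-1)$. Two distinct agents cannot both be $r$, so we can fix $\theta$ so small that

$$\lambda_0:=\tfrac13\min_{i\ne j}\,g_ig_j(\gamma_i+\gamma_j)>0 .$$

Let $\rho(t):=M\mathrm e^{-\lambda t}$, with $M$ so large that, for all $i,j$, we have $x_i-x_j<\rho$ at $t_1$ and $w_i-w_j<\lambda\rho$ on $[t_1,\infty)$. We claim that

$$f_{ij}:=x_i-x_j-(2-g_ig_j)\rho<0\qquad\text{for all } i,j \text{ and } t\ge t_1.\tag{2}$$

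This holds at $t_1$. If it fails later, consider the first time at which some $f_{ij}$ vanishes. At that time $i\ne j$ and $\dot f_{ij}\ge0$. Also $f_{kj}\le f_{ij}$ and $f_{ik}\le f_{ij}$ for every $k$, that is,

$$x_k-x_i\le-\rho g_j(g_k-g_i),\qquad x_j-x_k\le-\rho g_i(g_k-g_j).$$

Inserting these bounds in (1) for agents $i$ and $j$ gives

$$\begin{aligned}\dot f_{ij}&\le-\rho g_ig_j(\gamma_i+\gamma_j)+(w_i-w_j)+(2-g_ig_j)\lambda\rho\\&<-3\lambda\rho+\lambda\rho+2\lambda\rho=0,\end{aligned}$$

a contradiction. Thus (2) holds, and $|x_i-x_j|<2\rho$ for all $i,j$.

Now (1) gives $\dot x_i=O(\mathrm e^{-\lambda t})$. Integrating over $[t,\infty)$, we see that $x_i$ has a limit and lies within $O(\mathrm e^{-\lambda t})$ of it. The limits agree because $x_i-x_j\to0$. ∎

### B. Problem Statement

Agent $i$ has position $p_i\in\mathbb R^n$. An unknown constant matrix $C_i\in\mathrm{SO}(n)$ converts vectors from the global frame to its local frame. The agent chooses its velocity $u_i^i$ in the local frame, so $\dot p_i=C_i^\top u_i^i$. For each $j\in\mathcal N_i$, it measures

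$$p_{ji}^i=C_i(p_j-p_i),\qquad C_{ji}=C_jC_i^\top .$$

**Problem 2.1.** *Given a desired formation $p_1^*,\dots,p_N^*$, use these measurements to achieve $p_i(t)\to C^*p_i^*+p_\infty$ for all $i$, with a common rotation $C^*$ and a common translation $p_\infty$.*

## III. Orientation Estimation

### A. Estimation Law in $\mathrm{SO}(n)$

In [5], agent $i$ keeps $n-1$ auxiliary vectors in $\mathbb R^n$. We collect them in a matrix $Z_i=[z_{i,1},\dots,z_{i,n-1}]$. For $t\ge t_0$ they evolve by

$$\dot Z_i=\sum_{j\in\mathcal N_i}a_{ij}\big(C_{ji}^\top Z_j-Z_i\big),\qquad a_{ij}>0.\tag{3}$$

For an $n\times(n-1)$ matrix $Z$ of full rank, let $F(Z)$ be the unique rotation whose first $n-1$ columns are the Gram–Schmidt orthonormalization of the columns of $Z$. Its last column consists of cofactors of the others, and it is their cross product when $n=3$. The estimated orientation is $\hat C_i:=F(Z_i)$.

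The map $F$ is smooth on the open set of full-rank matrices, because the Gram–Schmidt process there divides only by norms of nonzero vectors. Since rotations preserve inner products and determinants, on this set

$$F(CZ)=CF(Z),\qquad C\in\mathrm{SO}(n).\tag{4}$$

The estimate is left undefined in [5] when $Z_i$ loses rank. At such instants we set $\hat C_i=I_n$. Any other fixed rotation would do.

### B. Analysis of the Stability

Put $Q_i:=C_i^\top Z_i=[q_{i,1},\dots,q_{i,n-1}]$. Since $C_i^\top C_{ji}^\top=C_j^\top$, equation (3) becomes

$$\dot Q_i=\sum_{j\in\mathcal N_i}a_{ij}(Q_j-Q_i).\tag{5}$$

Equivalently, each $\mathbf q_k=(q_{1,k},\dots,q_{N,k})$ satisfies $\dot{\mathbf q}_k=-(L_H\otimes I_n)\mathbf q_k$, where $L_H$ is the Laplacian of the weights $a_{ij}$. Let $\mathcal C$ be the column space of $L_H\otimes I_n$. Our condition on the initial values is

$$\sum_{k=1}^{n-1}\alpha_k\mathbf q_k(t_0)\notin\mathcal C\qquad\text{for every nonzero }\alpha\in\mathbb R^{n-1}.\tag{H}$$

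The hypothesis printed in [5] asks only that each $\mathbf q_k(t_0)$ lie outside $\mathcal C$. Section VI shows that this is not enough.

**Theorem 3.1.** *Suppose that $\mathcal G$ has a rooted-out branch and that (H) holds. Under (3), each $\hat C_i$ is continuous for large $t$, and there is $C^*\in\mathrm{SO}(n)$ such that*

$$C_i^\top\hat C_i=C^*+O(\mathrm e^{-\lambda_a t}),\qquad i\in\mathcal V,$$

*where $\lambda_a$ is the constant $\lambda_0$ of Lemma 2.1 for the weights $a_{ij}$.*

*Proof.* Lemma 2.1, applied to (5), gives $Q_i=\bar Q+O(\mathrm e^{-\lambda_at})$. If $\bar Q\alpha=0$, then $\mathbf y:=\sum_k\alpha_k\mathbf q_k$ decays exponentially, so

$$\mathbf y(t_0)=-\int_{t_0}^\infty\dot{\mathbf y}\,dt=(L_H\otimes I_n)\int_{t_0}^\infty\mathbf y\,dt\in\mathcal C,\tag{6}$$

and (H) forces $\alpha=0$. Thus $\bar Q$ has full rank, and $F$ is smooth near $\bar Q$. For large $t$, (4) shows that $C_i^\top\hat C_i=F(Q_i)$, which is continuous and equals $F(\bar Q)+O(\mathrm e^{-\lambda_at})$. Take $C^*:=F(\bar Q)$. ∎

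## IV. Formation Control

The control law of [5] is

$$u_i^i=k_u\sum_{j\in\mathcal N_i}l_{ij}\big(p_{ji}^i-\hat C_i(p_j^*-p_i^*)\big),\tag{7}$$

where $k_u>0$, and the weights $l_{ij}>0$ need not equal the $a_{ij}$. In terms of $e_i:=p_i-C^*p_i^*$, the closed loop $\dot p_i=C_i^\top u_i^i$ reads

$$\dot e_i=\sum_{j\in\mathcal N_i}k_ul_{ij}(e_j-e_i)+(C^*-C_i^\top\hat C_i)\sum_{j\in\mathcal N_i}k_ul_{ij}(p_j^*-p_i^*).\tag{8}$$

This is a linear system with a bounded measurable input that does not depend on the positions. It therefore has a unique locally absolutely continuous solution on $[t_0,\infty)$ for each initial value.

**Theorem 4.1.** *Suppose that $\mathcal G$ has a rooted-out branch and that (H) holds, and let $C^*$ be as in Theorem 3.1. Under (3) and (7), for every $\mathbf p(t_0)$ there is $p_\infty\in\mathbb R^n$ such that*

$$\|p_i(t)-C^*p_i^*-p_\infty\|\le K\big(1+\|\mathbf p(t_0)\|\big)\mathrm e^{-\lambda(t-t_0)},\qquad i\in\mathcal V,\ t\ge t_0.\tag{9}$$

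*The rate $\lambda>0$ depends only on the graph, the weights and $k_u$. The constant $K$ may depend on the initial auxiliary variables, but not on $\mathbf p(t_0)$.*

*Proof.* Let $\lambda$ be the smaller of $\lambda_a$ and the constant $\lambda_0$ for the weights $k_ul_{ij}$. By Theorem 3.1, the last term of (8) is continuous for large $t$ and is $O(\mathrm e^{-\lambda t})$. Lemma 2.1 gives $e_i=p_\infty+O(\mathrm e^{-\lambda t})$ with a common $p_\infty$.

Finally, $e_i(t)-p_\infty$ is continuous in $t$ and affine in $\mathbf p(t_0)$. Applying the estimate with $\mathbf p(t_0)$ equal to zero and to each standard basis vector gives (9). ∎

## V. Network Localization

For stationary agents, the position estimation law of [5] is

$$\dot{\hat p}_i=k_u\sum_{j\in\mathcal N_i}l_{ij}\big(\hat p_j-\hat p_i-\hat C_i^\top p_{ji}^i\big).\tag{10}$$

**Corollary 5.1.** *Suppose that the agents are stationary, that $\mathcal G$ has a rooted-out branch and that (H) holds. Under (3) and (10), from any initial estimates, each $\hat p_i$ converges exponentially to $(C^*)^\top p_i+\hat p_\infty$ with a common $\hat p_\infty$. In particular, $\|\hat p_j-\hat p_i\|\to\|p_j-p_i\|$.*

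*Proof.* The errors $\hat p_i-(C^*)^\top p_i$ satisfy (8), with $p_j-p_i$ in place of $p_j^*-p_i^*$ and with the matrix $C^*-C_i^\top\hat C_i$ transposed. Lemma 2.1 applies as before. ∎

## VI. The Condition on the Initial Values

This section is not used in the proofs above. It compares (H) with the hypothesis printed in [5]. The limit $\bar Q$ of (5) exists whether or not (H) holds.

**Lemma 6.1.** *Suppose that $\mathcal G$ has a rooted-out branch. Then $\bar Q\alpha=0$ if and only if $\sum_k\alpha_k\mathbf q_k(t_0)\in\mathcal C$.*

*Proof.* One direction is (6). For the other, let $\mathbf y=\sum_k\alpha_k\mathbf q_k$ and suppose that $\mathbf y(t_0)=(L_H\otimes I_n)\mathbf v_0$. Let $\mathbf v$ solve $\dot{\mathbf v}=-(L_H\otimes I_n)\mathbf v$ with $\mathbf v(t_0)=\mathbf v_0$. By uniqueness of solutions, $\mathbf y=(L_H\otimes I_n)\mathbf v$. This tends to zero because $\mathbf v$ reaches consensus by Lemma 2.1. Hence $\bar Q\alpha=0$. ∎

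Thus the printed hypothesis says that the columns of $\bar Q$ are nonzero, while (H) says that they are independent. The rotation $C^*$ in [5, Theorem 4.1] is given in [5, Eq. (24)] by orthonormalizing these columns. That formula divides by zero exactly when (H) fails, so Theorem 4.1 covers every case in which it is defined.

The linear map from the initial auxiliary variables to $\bar Q$ is onto, since equal $Q_i$ remain constant. Rank-deficient matrices form a null set, so (H) holds for almost all initial values.

*Example of divergence under the printed hypothesis.* Take two mutual neighbors in $\mathbb R^3$, with $C_1=C_2=I_3$, $t_0=0$, and all weights and $k_u$ equal to one. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the standard basis. A solution of (3) is

$$z_{1,1}=z_{2,1}=\varepsilon_1,\qquad z_{1,2}=\varepsilon_1+\mathrm e^{-2t}\varepsilon_2,\qquad z_{2,2}=\varepsilon_1-\mathrm e^{-2t}\varepsilon_2 .$$

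Here $\mathcal C=\{(v,-v):v\in\mathbb R^3\}$ contains neither $\mathbf q_1(0)$ nor $\mathbf q_2(0)$, so the printed hypothesis holds. The Gram–Schmidt process is defined at all times and gives $\hat C_1=I_3$ and $\hat C_2=\operatorname{diag}(1,-1,-1)$. For $p_2^*-p_1^*=\varepsilon_2$, the law (7) becomes

$$\dot p_1=p_2-p_1-\varepsilon_2,\qquad \dot p_2=p_1-p_2-\varepsilon_2 .$$

Hence $\dot p_1+\dot p_2=-2\varepsilon_2$, and the formation drifts to infinity from every initial position.

The example also shows that $K$ in (9) must depend on the auxiliary variables. Add $\delta\varepsilon_2$, with $0<\delta<1$, to both $z_{1,2}$ and $z_{2,2}$. Then (H) holds, but the estimates are unchanged until time $\frac12\ln(1/\delta)$. By then $p_1+p_2$ has moved a distance $\ln(1/\delta)$, which is unbounded as $\delta\to0$.

## VII. Conclusion

In this paper, we proved exponential convergence of the orientation estimation, formation control and localization laws of [5], on fixed graphs with a rooted-out branch and under the independence condition (H). All three results follow from the single barrier inequality (2). We did not optimize the rate, and the theorem of [5] specifies none. We also showed that (H) cannot be replaced by the hypothesis printed there.
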